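# Five-Hop Gossip Realizes Every Nonnegative Spectrum on Every Connected Network: Lower Bounds for Distributed Frank-Wolfe Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The guarantees of the distributed momentum-based Frank-Wolfe algorithm (DMFW) describe the network by an eigenvalue of a doubly stochastic, possibly nonsymmetric, weight matrix. This paper studies how good such guarantees can be. For arbitrary $\lambda_1,\dots,\lambda_{n-1}\in[0,1)$, we give an explicit five-diagonal doubly stochastic matrix with eigenvalues $1,\lambda_1,\dots,\lambda_{n-1}$. It follows that every connected undirected network carries every such spectrum on links of at most five hops. Put $\tau=\sum_i(1-\lambda_i)^{-1}$. Over all matrices with this spectrum, and at the worst agent, the best constants in the $\mathcal O(1/k)$ consensus bound and the $\mathcal O(1/\log k)$ nonconvex bound of DMFW have orders $\tau$ and $\log\tau$. The best constant in its $\mathcal O(k^{-1/2})$ convex bound has order between $\sqrt\tau$ and $\tau$. It has order $\sqrt\tau$ when gossip may be repeated and communication rounds are counted. For arbitrary algorithms the optimal convex constant has order $\sqrt n$, whichever of these spectra is given.

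**Index Terms.** Distributed optimization, Frank-Wolfe algorithms, lower bounds, inverse eigenvalue problem.

## I. Introduction

Convergence guarantees in distributed optimization usually summarize the communication network by one eigenvalue. In the standard setting, $n\ge2$ agents solve

$$\min_{x\in\mathcal X}\ F(x):=\frac1n\sum_{i=1}^nF_i(x),\qquad F_i(x)=\mathbb E[f_i(x,\xi^i)],\tag{1}$$

over a compact convex set $\mathcal X\subset\mathbb R^d$. They communicate by averaging with a doubly stochastic matrix $C$, whose second largest eigenvalue modulus is denoted by $\lambda$.

Hou, Zeng, Wang, Sun and Chen [1] introduced DMFW for (1). They obtained the rate $\mathcal O(k^{-1/2})$ for convex objectives and $\mathcal O(1/\log k)$ for nonconvex ones. Their constants contain the factor $(4n)^{k_0/2}$, where $k_0$ has order $1/(1-\lambda)$, so they grow with $n$ even when $\lambda=0$. Symmetry of $C$ is not assumed.

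One might hope that a finer analysis, a better algorithm, or knowledge of the remaining eigenvalues would remove this growth. We therefore ask: *what do the eigenvalues of $C$ reveal about the network, and what is the best guarantee that can be based on them?*

We show that a nonnegative spectrum reveals nothing about the large-scale topology, because it can be installed on any connected network using short links. The same matrices then give lower bounds for DMFW and for all other algorithms.

### A. Related Works

**Matrices with prescribed eigenvalues** have a long history. Perfect and Mirsky [2] and Soules [3] realize every list in $[0,1)$ by a symmetric doubly stochastic matrix, which is dense in general. De Bruijn digraphs have $\lambda=0$ and logarithmic diameter; see [4]. The closest result is due to Mehta and Schulman [5], who construct matrices with $\lambda=0$ and edge expansion at most $1/\sqrt n$. None of these constructions lets the topology be prescribed. Exact averaging on a prescribed graph is achieved in [6], but with time-varying matrices. Table I summarizes the comparison.

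Our construction was suggested by the string with damping $1/x$ of Castro and Cox [7], whose vibrations die out in finite time. The case $\lambda=0$ is also related to over-relaxation with node-dependent factors [8]. The alternation of odd and even indices resembles that of CMV matrices [9].

**Bounds for distributed optimization** often assume symmetric weights. The lower bounds of [10], [11] use paths with a small spectral gap. The recent upper bounds of [12] cover diagonalizable nonsymmetric matrices, at the price of a condition number. Mixing estimates from eigenvalues alone appear in [5], [13], [14]. Our Lemma 1 combines the Blaschke product method of [13] with a grouping of the eigenvalues by scale. In Theorem 5, the objectives are adapted from [10], [15], [16], and the new ingredient is the network.

**Table I. Doubly stochastic matrices with prescribed eigenvalues**

| Reference | Eigenvalues other than 1 | Topology |
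|---|---|---|
| [2], [3] | any list in $[0,1)$ | dense in general |
| de Bruijn, see [4] | all zero | fixed, diameter $\log_2n$ |
| [5] | all zero | fixed, edge expansion at most $1/\sqrt n$ |
| **This work** | any list in $[0,1)$ | any connected graph, within five hops; a path, within two |

### B. Our contributions

1. We realize every list in $[0,1)$ by a five-diagonal doubly stochastic matrix, and hence within five hops on every connected undirected network. Three diagonals do not suffice, and neither do two hops on general networks.

2. We prove the rates of DMFW for every doubly stochastic matrix with $\lambda<1$, with constants at most linear in $\tau$. For every nonnegative spectrum, the dependence on $\tau$ at the worst agent is optimal for consensus and for nonconvex problems. For convex problems it becomes optimal once gossip is repeated.

3. For every nonnegative spectrum, we show that any algorithm needs $\Omega(n)$ rounds to reach a small constant error on the resulting network. For zero-respecting algorithms with exact gradients, in sufficiently high dimension, the optimal errors after $t\ge n$ rounds have orders $(n/t)^2$ in the convex case and $\sqrt{n/t}$ in the nonconvex case.

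## II. Preliminaries and Weight Design

### A. Notation and preliminaries

The standard basis vectors are $e_i$, the all-ones vector is $\mathbf 1$, and $\Pi=\mathbf 1\mathbf 1^\top/n$. Vector norms are Euclidean, and $\|A\|_\infty$ is the largest absolute row sum of $A$. The symbol $\lesssim$ hides an absolute constant. We write $F^*=\min_{\mathcal X}F$ and denote the Frank-Wolfe gap by

$$g(x)=\max_{x'\in\mathcal X}\langle\nabla F(x),x-x'\rangle .$$

For a doubly stochastic $C=[c_{ij}]$, let $\Lambda=(\lambda_1,\dots,\lambda_{n-1})$ list its eigenvalues on $\mathbf 1^\perp$, with algebraic multiplicity. Define

$$\lambda=\max_i|\lambda_i|,\qquad \tau=\sum_{i=1}^{n-1}\frac1{1-|\lambda_i|}.$$

Thus $n-1\le\tau\le(n-1)/(1-\lambda)$. A *nonnegative list* is one with $0\le\lambda_1\le\dots\le\lambda_{n-1}<1$.

DMFW [1] uses $\gamma_k=2/(k+1)$ and $\eta_k=2/(k+2)$. It starts from points $x_1^i\in\mathcal X$ and $y_0=s_0=0$. With the agents' variables stacked, iteration $k\ge1$ is

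$$\begin{aligned}
\hat x_k&=Cx_k,\\
y_k^i&=(1-\gamma_k)y_{k-1}^i+\nabla f_i(\hat x_k^i,\xi_k^i)-(1-\gamma_k)\nabla f_i(\hat x_{k-1}^i,\xi_k^i),\\
s_k&=Cs_{k-1}+y_k-y_{k-1},\qquad p_k=Cs_k,\\
\theta_k^i&\in\operatorname*{argmin}_{\theta\in\mathcal X}\langle p_k^i,\theta\rangle,\qquad x_{k+1}^i=(1-\eta_k)\hat x_k^i+\eta_k\theta_k^i .
\end{aligned}$$

Since $\gamma_1=1$, no point $\hat x_0$ is needed. A bar denotes an average over agents. Repeating each gossip step $m$ times replaces $C$ by $C^m$ and costs $2m$ communication rounds per iteration.

### B. Weight design

Fix a nonnegative list $\Lambda$. For $1\le i\le n-1$, put

$$\mu_i=1-\lambda_i,\qquad \kappa_i=\frac{\mu_i}{i+1},\qquad u_i=e_{i+1}-e_i,\qquad v_i=ie_{i+1}-e_i-(i-1)e_{i-1}.$$

Our weight matrix is

$$C(\Lambda)=I-\sum_{i\text{ odd}}\kappa_i\,v_iu_i^\top-\sum_{i\text{ even}}\kappa_i\,u_iv_i^\top.\tag{2}$$

Set $\kappa_i=0$ for $i\notin\{1,\dots,n-1\}$. Expanding (2) gives $c_{ii}=1-\kappa_i-(i-1)\kappa_{i-1}$ and

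$$\begin{array}{c|cccc}
 & c_{i,i-2}&c_{i,i-1}&c_{i,i+1}&c_{i,i+2}\\\hline
i\text{ odd}&(i-2)\kappa_{i-1}&\kappa_{i-1}&\kappa_i&0\\
i\text{ even}&0&(i-1)(\kappa_{i-1}-\kappa_i)&i(\kappa_i-\kappa_{i+1})&i\kappa_{i+1}
\end{array}\tag{3}$$

All other entries vanish.

**Remark 1.** The agents form two lanes. Odd agents pass information toward larger indices, and even agents pass it back. Each agent listens to at most three others.

## III. Main Results

We first state the properties of (2), and then its consequences for DMFW and for arbitrary algorithms.

### A. Assumptions

**Assumption 1 (Weights).** The matrix $C$ is doubly stochastic and $\lambda<1$.

**Assumption 2 (Constraint set).** The set $\mathcal X$ is convex and compact, with diameter at most $D$.

**Assumption 3 (Gradients).** On $\mathcal X$, each $\nabla f_i(\cdot,\xi)$ is $L$-Lipschitz, $\mathbb E\nabla f_i(x,\xi^i)=\nabla F_i(x)$, and $\mathbb E\|\nabla f_i(x,\xi^i)\|^2\le G^2$. The samples of each iteration are independent of the past.

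Write $M=LD+G$. Statements about optimal constants concern their growth with $n$ or $\tau$, for fixed $L,D,G>0$.

### B. Prescribed eigenvalues on a prescribed network

**Theorem 1.** *Let $\Lambda$ be a nonnegative list.*

*(a) The matrix $C(\Lambda)$ is five-diagonal, doubly stochastic and irreducible, and has a positive diagonal. Its eigenvalues are $1,\lambda_1,\dots,\lambda_{n-1}$.*

*(b) The vertices of any connected undirected graph $H$ on $n$ vertices can be numbered so that every positive entry of $C(\Lambda)$ joins vertices at distance at most five in $H$.*

*(c) There is a tree on which no doubly stochastic matrix with $\lambda=0$ is supported on pairs at distance at most two.*

See Appendix A for the proof.

**Remark 2.** The bandwidth in (a) is optimal. A tridiagonal doubly stochastic matrix is symmetric, and a symmetric one with $\lambda=0$ equals $\Pi$, which is not tridiagonal for $n\ge3$. The interval $[0,1)$ cannot be extended to the left independently of $n$, because the trace must be nonnegative. It does cover the lazy version $(I+W)/2$ of every irreducible symmetric doubly stochastic matrix $W$.

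**Remark 3.** For $\Lambda=0$, we have $C(\Lambda)^{n-1}=\Pi$. So one fixed nonnegative five-hop matrix computes exact averages on any connected undirected network. Also, the first $\lfloor n/2\rfloor$ agents form a set with edge expansion at most $2/n$. This attains the order of the lower bound $1/(35n)$ in [5].

### C. Convergence of DMFW

The upper bounds rest on a mixing estimate that also allows complex eigenvalues.

**Lemma 1.** *Under Assumption 1, there is a positive integer $T\le44\tau$ with $\|C^T-\Pi\|_\infty\le1/4$.*

See Appendix B for the proof.

**Theorem 2.** *Let Assumptions 1–3 hold, and let $T\ge1$ be any integer with $\|C^T-\Pi\|_\infty\le1/4$. For all $i$ and $k$, DMFW satisfies*

$$\|\hat x_k^i-\bar x_k\|\le\frac{3TD}{k+1}.\tag{4}$$

*If $F$ is convex, then*

$$\mathbb E\max_iF(\hat x_k^i)-F^*\lesssim\frac{MD\,T}{\sqrt k}.\tag{5}$$

*For possibly nonconvex $F$ and every $K\ge1$,*

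$$\mathbb E\min_{k\le K}\max_ig(\hat x_k^i)\lesssim\frac{MD\log(2T)}{\log(K+1)}.\tag{6}$$

*Bounds (5) and (6) also hold at $\bar x_k$.*

See Appendix C for the proof. The next result shows that $\tau$ is the relevant quantity for each individual spectrum.

**Theorem 3.** *Let $\Lambda$ be a nonnegative list and let $m\ge1$ be an integer. There is a one-dimensional noiseless linear instance satisfying Assumptions 2 and 3, with a common starting point, on which DMFW with weights $C(\Lambda)^m$ satisfies*

$$F(\hat x_k^n)-F^*=g(\hat x_k^n)\ge\frac{GD}5,\qquad |\hat x_k^n-\bar x_k|\ge\frac D{12}$$

*whenever $2\le k\le\tau/(144m)$. The first bound also holds at $k=1$.*

See Appendix D for the proof.

**Remark 4.** Take $m=1$ and $k=K=\lfloor\tau/144\rfloor$. Theorem 3 shows that the factors $\tau$ and $\log\tau$, obtained from Lemma 1 in (4) and (6), have optimal order. In (5) it shows that a factor $\sqrt\tau$ is necessary. We do not close the gap between $\sqrt\tau$ and $\tau$ for $m=1$.

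The gap disappears when gossip may be repeated. Applying (5) to the matrix $C^T$ gives error $\mathcal O(MD\sqrt{\tau/t})$ after $t=2Tk$ rounds. Conversely, for any $m$, take $k=\max\{1,\lfloor\tau/(144m)\rfloor\}$. The error in Theorem 3 is then at least $GD/5$ after $2mk\ge\tau/144$ rounds.

**Remark 5.** For $\lambda=0$, Lemma 1 of [1] asserts $\|\hat x_k^i-\bar x_k\|\le2\sqrt nD/(k+2)$. Theorem 3 contradicts this for large $n$. The cause is Fact 1 of [1], which treats $\lambda$ as a one-step contraction factor. That step is valid for symmetric $C$, or with the second singular value in place of $\lambda$. Theorem 2 shows that the rates in $k$ stated in [1] remain true without symmetry. It also removes the exponential dependence on $1/(1-\lambda)$.

### D. Lower bounds for arbitrary algorithms

In a *distributed algorithm*, agents know $C$, may randomize, and have unlimited access to their own objectives. In each round, agents $i$ and $j$ may exchange arbitrary messages if $c_{ij}+c_{ji}>0$. After $t$ rounds they output points of $\mathcal X$, whose average is $\bar x$.

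**Theorem 4.** *Let $\Lambda$ be a nonnegative list and let $t<(n-1)/6$. For every distributed algorithm on $C(\Lambda)$, there is a one-dimensional noiseless linear instance satisfying Assumptions 2 and 3 with*

$$\mathbb EF(\bar x)-F^*\ge GD/18 .$$

See Appendix E for the proof.

**Remark 6.** Consider a convex guarantee $A/\sqrt t$ in which $A$ depends on the network only through $\Lambda$. Theorem 4 forces $A=\Omega(\sqrt n)$ at every nonnegative list. This order is attained. Forwarding messages computes an exact average in $n-1$ rounds, and DMFW with exact averages has error $\mathcal O(MD\sqrt{n/t})$ by (5). So the optimal order is the same for $\Lambda=0$ as for eigenvalues arbitrarily close to one.

For longer horizons we use the *zero-respecting* model of [16]. Each agent has a set of known coordinates, initially empty. It may evaluate its gradient any number of times at feasible points supported on this set, and the support of each answer becomes known. In each round it learns the coordinates known to its neighbors. Its output is supported on its known coordinates.

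We take $\mathcal X=\{x\ge0:\|x\|\le D/2\}$. On this set, neither projection nor linear minimization with minimum-norm tie-breaking creates a new coordinate. The model therefore includes DMFW started at zero.

**Theorem 5.** *Let $\Lambda$ be a nonnegative list, $G\ge LD$, $t\ge0$ and $N=2+6t/(n-1)$. There are two noiseless instances of dimension at most $N$, satisfying Assumptions 2 and 3, with the following property. After $t$ rounds of any zero-respecting algorithm on $C(\Lambda)$, every output $x$, and also $x=\bar x$, satisfies*

*(a) $F(x)-F^*\ge LD^2/(48N^2)$ on the first instance, which is convex;*

*(b) $g(x)\ge LD^2/(1512\sqrt N)$ on the second.*

See Appendix F for the proof.

**Remark 7.** For $G=LD$ and exact gradients, both bounds have optimal order. One gradient of $F$ costs at most $n-1$ rounds. With $j$ such gradients, conditional gradient sliding has convex error $\mathcal O(LD^2/j^2)$ [17], and Frank-Wolfe finds a point with gap $\mathcal O(MD/\sqrt j)$ [18].

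## IV. A Worked Example

For $n=5$ and $\Lambda=0$, formula (2) gives

$$C=\begin{pmatrix}
1/2&1/2&0&0&0\\
1/6&1/6&1/6&1/2&0\\
1/3&1/3&1/12&1/4&0\\
0&0&3/20&1/20&4/5\\
0&0&3/5&1/5&1/5
\end{pmatrix}.$$

This matrix has the same eigenvalues as $\Pi$, which averages in one step. Repeated multiplication by $C$ takes four steps:

$$\begin{aligned}(60,0,0,0,0)&\to(30,10,20,0,0)\to(20,10,15,3,12)\\&\to(15,9,12,12,12)\to(12,12,12,12,12).\end{aligned}$$

The average first appears at the last agent and then travels back.

## V. Conclusions

Every nonnegative spectrum occurs within five hops on every connected undirected network. A guarantee for general doubly stochastic weights that uses only eigenvalues must therefore allow for a network of diameter $\Omega(n)$. Better guarantees require further information, such as symmetry, a singular value, or the mixing time $T$ of Theorem 2. Two questions remain open: whether three or four hops suffice in Theorem 1, and the exact order of the convex constant of DMFW without repeated gossip.

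## VI. Appendix

### A. Proof of Theorem 1

(a) The vectors $u_i$ and $v_i$ are orthogonal to $\mathbf 1$, so all row and column sums of (2) equal one. Since $\mu_i$ is positive and nonincreasing, $\kappa_1>\dots>\kappa_{n-1}>0$. Hence the entries in (3) are nonnegative, and those next to the diagonal are positive, which gives irreducibility. Moreover,

$$c_{ii}\ge1-\frac1{i+1}-\frac{i-1}i>0.$$

Write $I-C(\Lambda)=A\Gamma B^\top$, where $\Gamma=\operatorname{diag}(\kappa_i)$. The $i$th columns of $A$ and $B$ are $v_i$ and $u_i$ for odd $i$, and $u_i$ and $v_i$ for even $i$. The eigenvalues of $A\Gamma B^\top$ are zero together with those of the $(n-1)\times(n-1)$ matrix $B^\top A\Gamma$.

Direct computation gives

$$v_i^\top v_{i+1}=(-1)(-i)+i(-1)=0,\qquad u_i^\top v_i=i+1.$$

Disjointness of supports gives $v_i^\top v_j=0$ for $|i-j|\ge3$, and $u_i^\top v_j=0$ for $j\le i-2$.

Group the indices of $B^\top A$ by parity. The block with even rows and odd columns has entries $v_i^\top v_j$, so it vanishes. The odd diagonal block has entries $u_i^\top v_j$ and is upper triangular. The even diagonal block has entries $v_i^\top u_j$ and is lower triangular. The eigenvalues of $B^\top A\Gamma$ are therefore $(i+1)\kappa_i=1-\lambda_i$.

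(b) We use the classical ordering behind Sekanina's theorem [19]. Take a spanning tree of $H$, attach a new leaf, and root the tree at this leaf. Associate each vertex of $H$ with the edge to its parent.

A depth-first tour has $2n$ steps and traverses each edge twice. An even number of steps lies between the two traversals, so exactly one of them has an odd step number. Give label $i$ to the vertex associated with step $2i-1$.

Vertices $i$ and $i+1$ then lie on a common walk of three edges, and vertices $i$ and $i+2$ lie on one of five edges. The added leaf does not shorten any distance. Since $C(\Lambda)$ is five-diagonal, the claim follows.

(c) Take a center $o$ with $q$ legs of the form $o-a-b-c$. Suppose that a two-hop doubly stochastic matrix $P$ with $\lambda=0$ exists for every $q$. Then $\operatorname{tr}P^k=1$ for all $k\ge1$. By averaging, some leg satisfies

$$P_{ob}+P_{bo}+P_{bb}+P_{cc}+(P^2)_{cc}+(P^3)_{cc}\le5/q .$$

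Let $q\to\infty$ along a subsequence on which the entries within this leg converge. Denote the limits of $P_{bc}$ and $P_{cb}$ by $\alpha$ and $\beta$.

Vertex $b$ is linked only to $o,a,c$, and vertex $c$ only to $a,b$. Their row and column sums give, in the limit,

$$P_{ba}=P_{ac}=1-\alpha,\qquad P_{ab}=P_{ca}=1-\beta .$$

From $(P^2)_{cc}\to0$ we get $\alpha\beta=(1-\alpha)(1-\beta)=0$, so $\{\alpha,\beta\}=\{0,1\}$. In either case the leg carries a directed triangle with all weights equal to one. This contradicts $(P^3)_{cc}\to0$. ∎

### B. Proof of Lemma 1

Let $\mathcal A$ be the algebra of power series $\phi=\sum_{t\ge0}\phi_tz^t$ with $\|\phi\|_1=\sum_t|\phi_t|<\infty$. The map $\phi\mapsto\phi(C)$ is multiplicative, and $\|\phi(C)\|_\infty\le\|\phi\|_1$. By the Cayley–Hamilton theorem on $\mathbf 1^\perp$, we have $\phi(C)(I-\Pi)=0$ whenever $\prod_i(z-\lambda_i)$ divides $\phi$ in $\mathcal A$.

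*One scale.* Consider $\nu$ eigenvalues with $1-|\lambda_i|\ge\mu$, where $0<\mu\le1$. Their Blaschke product is

$$B(z)=\prod_i\frac{z-\lambda_i}{1-\overline{\lambda_i}z}=\sum_{t\ge0}\beta_tz^t .$$

Each factor equals $-\lambda_i+(1-|\lambda_i|^2)\sum_{t\ge1}\overline{\lambda_i}^{\,t-1}z^t$, and so has norm at most $3$. If its coefficients are weighted by $(1-\mu/2)^{-t}$, their absolute sum is

$$|\lambda_i|+\frac{1-|\lambda_i|^2}{1-\mu/2-|\lambda_i|}\le5 .$$

Both norms are submultiplicative. Hence $\|B\|_1\le3^\nu$ and $\sum_{t>k}|\beta_t|\le5^\nu e^{-k\mu/2}$.

On the unit circle $|B|=1$, so

$$r(z):=z^k-B(z)\sum_{t\le k}\overline{\beta_t}z^{k-t}=B(z)\sum_{t>k}\overline{\beta_t}z^{k-t}.$$

The first expression shows that $r\in\mathcal A$ and that $B$ divides $z^k-r$. The second, read as a product of absolutely convergent Fourier series, gives $\|r\|_1\le15^\nu e^{-k\mu/2}$.

*All scales.* For $j\ge0$, let group $j$ consist of the $\nu_j$ eigenvalues with $2^{-j-1}<1-|\lambda_i|\le2^{-j}$. Let $J$ be the last nonempty group. Then $\sum_j\nu_j2^j\le\tau$ and $2^J\le\tau$. Apply the preceding construction to each group $j\le J$, with

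$$\mu=2^{-j-1},\qquad k_j=2^{j+2}(3\nu_j+J-j+3).$$

Since $15<e^3$, the remainders satisfy $\|r_j\|_1\le e^{-3-(J-j)}$. Write $\prod_j(z^{k_j}-r_j)=z^T-R$, where $T=\sum_jk_j$. Then

$$T\le12\tau+32\cdot2^J\le44\tau,\qquad \|R\|_1\le\exp\Big(\frac{e^{-3}}{1-e^{-1}}\Big)-1<\frac18 .$$

The series $z^T-R$ is divisible by $\prod_i(z-\lambda_i)$ in $\mathcal A$. Thus $C^T-\Pi=R(C)(I-\Pi)$, and $\|I-\Pi\|_\infty\le2$ finishes the proof. ∎

### C. Proof of Theorem 2

*Consensus.* Submultiplicativity gives

$$\|C^t-\Pi\|_\infty\le2\cdot4^{-\lfloor t/T\rfloor},\qquad\sum_{t\ge0}\|C^t-\Pi\|_\infty\le\frac{8T}3.\tag{7}$$

Put $\theta_0=x_1$. Induction on $k$ yields

$$\hat x_k=\sum_{j=0}^{k-1}w_{jk}C^{k-j}\theta_j,\qquad w_{jk}=\frac{2(j+1)}{k(k+1)}.\tag{8}$$

These weights sum to one and are at most $2/(k+1)$. If real numbers $a_l$ sum to zero and $\theta^l\in\mathcal X$, then $\|\sum_la_l\theta^l\|\le\frac D2\sum_l|a_l|$. Applying this to the rows of $C^{k-j}-\Pi$ and using (7) proves (4).

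Since $\|\bar x_k-\bar x_{k-1}\|\le\eta_{k-1}D$, it follows that $\|\hat x_k^i-\hat x_{k-1}^i\|\le5TD\gamma_k$ for $k\ge2$.

*Momentum.* For a stacked random vector, let $\|z\|_*=\max_i(\mathbb E\|z^i\|^2)^{1/2}$. Minkowski's inequality gives $\|Az\|_*\le\|A\|_\infty\|z\|_*$.

Write $y_k=(1-\gamma_k)y_{k-1}+z_k$. By Assumption 3,

$$\|z_k\|_*\le(5TLD+G)\gamma_k\le5TM\gamma_k .$$

Induction gives $\|y_k\|_*\le5TM$, and hence $\|y_k-y_{k-1}\|_*\le10TM\gamma_k$.

Let $\zeta_k$ be $z_k$ minus its conditional expectation given the past. Unrolling the recursion gives

$$y_k^i-\nabla F_i(\hat x_k^i)=\sum_{j=1}^k\frac{j(j+1)}{k(k+1)}\,\zeta_j^i .$$

The summands are martingale differences, each with root mean square at most $10TM/k$. The sum therefore has root mean square at most $10TM/\sqrt k$.

*Tracking.* We have

$$p_k-\Pi y_k=\sum_{j=1}^k(C^{k-j+1}-\Pi)(y_j-y_{j-1}).$$

Suppose $k\ge T^2$. Splitting the sum at $j=k/2$ and using (7),

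$$\|p_k-\Pi y_k\|_*\lesssim TM\Big(\frac Tk+k2^{-k/T}\Big)\lesssim\frac{TM}{\sqrt k},$$

because $k/T\ge\sqrt k$. Together with the momentum estimate and (4), this gives $\mathbb E\|p_k^i-\nabla F(\bar x_k)\|\lesssim TM/\sqrt k$ for $k\ge T^2$.

*Descent.* Let $\varepsilon_k=\max_{x\in\mathcal X}\langle\nabla F(\bar x_k),\bar\theta_k-x\rangle$. Always $\varepsilon_k\le GD$. Optimality of $\theta_k^i$ also gives $\varepsilon_k\le\frac Dn\sum_i\|p_k^i-\nabla F(\bar x_k)\|$. Hence, for all $k$,

$$\mathbb E\varepsilon_k\lesssim MD\min\{1,T/\sqrt k\}.$$

By smoothness,

$$F(\bar x_{k+1})\le F(\bar x_k)-\eta_kg(\bar x_k)+\eta_k\varepsilon_k+\tfrac12LD^2\eta_k^2.\tag{9}$$

If $F$ is convex, then $g\ge F-F^*$, and unrolling (9) gives

$$\mathbb EF(\bar x_k)-F^*\le w_{0k}GD+\sum_{j=1}^{k-1}w_{jk}\big(\mathbb E\varepsilon_j+\tfrac12LD^2\eta_j\big)\lesssim\frac{MDT}{\sqrt k}.$$

Since $F$ is $G$-Lipschitz, (4) now yields (5).

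For general $F$, summing (9) gives $\sum_{k\le K}\eta_k\mathbb Eg(\bar x_k)\lesssim MD\log(2T)$. The function $g$ is $M$-Lipschitz on $\mathcal X$, so

$$\max_ig(\hat x_k^i)\le g(\bar x_k)+MD\min\{1,3T/k\}.$$

The same bound on the weighted sum therefore holds for $\max_ig(\hat x_k^i)$. Dividing by $\sum_{k\le K}\eta_k\gtrsim\log(K+1)$ proves (6). ∎

### D. Proof of Theorem 3

Let $C=C(\Lambda)$ and $h=\lceil n/2\rceil$, and let $\chi$ be the indicator vector of $\{1,\dots,h\}$. We first show that

$$(C^t\chi)_n\le4t/\tau.\tag{10}$$

Put $\psi_i=\sum_{j=i}^{n-1}1/\mu_j$, so that $\psi$ is decreasing and $\psi_n=0$. By (3), row $i\ge2$ of $C$ has total weight at most $(i-1)\kappa_{i-1}\le\mu_{i-1}$ to the left of the diagonal. On those entries $\psi$ exceeds $\psi_i$ by at most $2/\mu_{i-1}$. Hence $C\psi\le\psi+2\cdot\mathbf 1$ entrywise, and $(C^t\psi)_n\le2t$.

The sum $\psi_h$ contains the largest $\lfloor n/2\rfloor$ of the $n-1$ terms of $\tau$, so $\psi_h\ge\tau/2$. Thus $\chi\le2\psi/\tau$, which proves (10).

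Take $\mathcal X=[0,D]$, $f_i(x)=\frac G2(3\chi_i-1)x$ and $x_1^i=D$. The slope of $F$ is at least $G/4$, so $F(x)-F^*=g(x)\ge Gx/4$. This settles $k=1$.

The local gradients are constant. Therefore

$$p_j^i=\tfrac G2(3q_j^i-1),\qquad q_j=C^{jm}\chi .$$

If $q_j^i<1/3$, then $\theta_j^i=D$. So $D-\theta_j^i\le3Dq_j^i$ in all cases. Apply (8) with $C^m$ in place of $C$, and then (10). For $km\le\tau/144$,

$$D-\hat x_k^n\le3D(C^{km}\chi)_n\le D/12 .$$

Consequently $F(\hat x_k^n)-F^*\ge11GD/48\ge GD/5$.

The entries of $q_j$ lie in $[0,1]$ and have mean $h/n\ge1/2$. At least a quarter of them must exceed $1/3$, and those agents choose $\theta_j^i=0$. Hence $\bar\theta_j\le3D/4$ for $j\ge1$. For $k\ge2$ we have $w_{0k}\le1/3$, so (8) gives $\bar x_k\le5D/6$. Thus $\hat x_k^n-\bar x_k\ge D/12$. ∎

### E. Proof of Theorem 4

Let $S_1$ and $S_2$ be the first and last $\lceil n/3\rceil$ agents, and let $\alpha=\lceil n/3\rceil/n\ge1/3$. Indices in the two sets differ by at least $(n-1)/3$. A link changes the index by at most two, so the sets are at hop distance $\Delta\ge(n-1)/6$.

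On $\mathcal X=[0,D]$, consider the two instances with $F_i(x)=\pm Gx$ on $S_1$ and $F_i=0$ elsewhere. For $t<\Delta$, the outputs of the agents in $S_2$ have the same law in both. The two expected errors therefore add up to

$$\frac{\alpha G}n\sum_i\big(\mathbb E_+x^i+D-\mathbb E_-x^i\big)\ge\alpha^2GD,$$

since every summand is nonnegative and those in $S_2$ equal $D$. One of the two errors is at least $GD/18$. ∎

### F. Proof of Theorem 5

Keep $S_1,S_2,\alpha,\Delta$ from Appendix E, and let $d=\lfloor t/\Delta\rfloor+2\le N$. In this proof, subscripts of $x$ denote coordinates. Fix $\rho>0$ and set $x_0=\rho$.

Given $\varphi$ with $\nabla\varphi(0,0)=0$, consider the terms $\varphi(x_{j-1},x_j)$ for $1\le j\le d$. Each agent of $S_1$ holds the sum of the odd terms, each agent of $S_2$ holds the sum of the even terms, and all other agents hold zero. Then

$$F(x)=\alpha\sum_{j=1}^d\varphi(x_{j-1},x_j).$$

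The terms held by one agent involve disjoint variables. So $\nabla F_i$ is $L$-Lipschitz whenever $\nabla\varphi$ is.

Let $S^{(j)}$ be the group that holds term $j$. A gradient evaluation can raise an agent's largest known index only from $j-1$ to $j$, and only if the agent is in $S^{(j)}$. By induction over the operations, if agent $i$ knows an index at least $j$ after $s$ rounds, then

$$s\ge(j-1)\Delta+\operatorname{dist}(i,S^{(j)}).$$

Since $(d-1)\Delta>t$, all outputs and their average have $x_d=0$.

(a) Take $\varphi(a,b)=\frac L4(a-b)^2$ and $\rho=D/(2\sqrt d)$. The point $\rho\mathbf 1\in\mathcal X$ minimizes every $F_i$ over $\mathbb R^d$. Hence $F^*=0$, and $\|\nabla F_i\|\le LD$ on $\mathcal X$. When $x_d=0$, the Cauchy–Schwarz inequality gives

$$F(x)\ge\frac{\alpha L\rho^2}{4d}\ge\frac{LD^2}{48d^2}.$$

(b) Let $\sigma(a)=3a^2-2a^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. Take $\rho=D/(8\sqrt d)$ and

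$$\varphi(a,b)=-\frac{L\rho^2}7\,\sigma\Big(\frac a\rho\Big)\,\sigma\Big(\frac{b+\rho}{3\rho}\Big).$$

We have $\sigma(0)=\sigma'(0)=0$, $0\le\sigma'\le3/2$, and $|\sigma''|\le6$ almost everywhere. Hence $\nabla\varphi(0,0)=0$, and $\nabla\varphi$ has Lipschitz constant at most $\frac L7(6+\frac34)\le L$. Also $\|\nabla F_i\|\le L\rho\sqrt d\le LD$.

All partial derivatives of $F$ are nonpositive, and $\partial_jF(x)=0$ when $x_j\ge2\rho$. For $x\in\mathcal X$, this gives

$$g(x)=\frac D2\|\nabla F(x)\|+\langle\nabla F(x),x\rangle\ge\Big(\frac D2-2\rho\sqrt d\Big)\|\nabla F(x)\|=\frac D4\|\nabla F(x)\| .$$

If $x_d=0$, let $j$ be the first index with $x_j<\rho$. Then $\sigma(x_{j-1}/\rho)=1$. Since $\sigma'\ge4/3$ on $[1/3,2/3]$,

$$|\partial_jF(x)|\ge\frac13\cdot\frac{L\rho}7\cdot\frac49 .$$

Therefore $g(x)\ge LD\rho/189=LD^2/(1512\sqrt d)$. ∎
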